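# Theory-Generating Abduction of Polymorphic Append Programs from One Good Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory-generating abduction has to produce a program that explains an observed fact, including auxiliary predicates that the fact never mentions. We solve this problem for the class $\mathcal{PA}_n$ of *polymorphic append programs*. Such a program consists of at most $n$ mutually recursive, list-valued predicates, defined by structural recursion on one list or tree. It may copy, discard and append recursive results in any order. It contains no constant elements, tests, accumulators or nested calls. Only its main predicate is observed.

We show that one example, whose input is any list of $2n$ distinct elements, determines a list program within $\mathcal{PA}_n$ up to equivalence. The number $2n$ is optimal for every $n$. From one example with at least $4n$ distinct elements, we construct an equivalent program, auxiliary predicates included, in time polynomial in the size of the example and without knowing $n$. Both results hold for complete trees of these heights. For trees, we also show that one suitably shaped input with polynomially many nodes suffices. Finally, the class is exactly learnable with $n+1$ equivalence queries and polynomially many value queries, in time polynomial in the sizes of the program and of the answers.

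## 1 Introduction

In Peirce's account of inquiry, a hypothesis is first proposed in response to a single surprising fact. Hirata [Hir95] studied the case where the hypothesis is a whole logic program, under the name of *theory-generating abduction*. He identified surprising facts with the *good examples* of inductive inference [FKW93, Lin91]. His programs have two clauses, and each recursive step adds at most one element to the front or the back of each argument. He recovered such a program from the examples whose refutations have length two or three.

The main obstacle to going further is *predicate invention*. Consider the fact

$$p([a,b,c,d],\ [a,b,c,d,\,b,c,d,\,c,d,\,d]).$$

Its natural explanation uses a second recursion, of which no example is given. Nor does the output show where one recursive result ends and the next begins. Hirata handled one auxiliary predicate, the one needed for reversal, by supplying it in advance as a function. He left other recursions, other data structures, and the selection of good examples as future work.

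This paper treats these three problems for the class $\mathcal{PA}_n$ of Definition 1. Its members are the systems of at most $n$ polymorphic functions that can be written by mutual structural recursion with the empty list, dotted pairs and append. They contain no constant elements, tests, accumulators or nested calls. There is no bound on the length of a rule or on copying, and all functions but one are hidden. The results are as follows. In the first three, the elements of the input are pairwise distinct.

1. One example on a list of length $2n$ determines the program within $\mathcal{PA}_n$, up to equivalence. All examples on shorter lists together may fail to do so (Theorem 1).
2. From one example on a list of length at least $4n$, an equivalent program is constructed in polynomial time (Theorem 2). This result and the previous one also hold for complete trees.
3. For trees, one example suffices as soon as its input contains a certain set of polynomially many nodes, which depends on the program (Theorem 3).
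4. A learner can select its own examples, using polynomially many value queries and at most $n+1$ equivalence queries (Theorem 4).

Running time is measured against the size of the examples, outputs included, since an output can be exponentially long. The constructed program has polynomially many predicates, but need not be a smallest one.

Guessing a list program from one example goes back to the heuristic systems of Shaw *et al.* [SSG75] and Siklóssy and Sykes [SS75]. Summers [Sum77] derived programs from recurrences between several examples. Meta-interpretive learning [MLT15] invents predicates by searching a space of programs. Mulleners *et al.* [MJH24] use polymorphism and a constraint solver to test whether examples are realizable by a fold.

The closest one-example theorem is due to Lewis *et al.* [LGD+25]. They show that a list function commuting with both *map* and *filter* is determined by one example of length two. These functions are the concatenations of copies of the input and of its reversal, with the elements of each copy repeated a fixed number of times. They all belong to our class. The function displayed above is not one of them.

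In grammatical inference, polynomial algorithms are known for top-down tree-to-tree transducers [LMN10], whose outputs retain the boundaries between recursive results. With concatenation, they are known for sequential tree-to-word transducers [LLN+14, MHK17], which neither copy nor reorder. Bojańczyk [Boj14] learns regular string functions from queries when each output position is labelled with its origin. Distinct elements give us the same information, but regular functions have linear growth, and his bound is in terms of the number of derivatives.

These models allow constants and case distinctions, and Hirata's unit clauses may contain variables, so all these classes are incomparable with ours. To our knowledge, neither a linear bound on the length of the example nor a polynomial algorithm was known when append, unbounded copying and hidden recursions occur together.

Sections 2 and 3 fix notation and define the programs. Section 4 proves the bound $2n$ by a rank argument in free groups. Section 5 shows that auxiliary predicates can be found among the factors of the output. Section 6 gives the main algorithm, and Section 7 deals with small trees and with queries.

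## 2 Preliminary

We identify lists with words and write $\varepsilon$ for the empty word. The *projection* $\pi_Z$ erases all letters outside $Z$. Two distinct words have distinct projections on some set of at most two letters: take the letters at the first position where the words differ or one of them ends.

The free group on $A$ is $F(A)$. It contains $A^*$, and projections extend to it. We use three standard facts [LS77].

- **(F1)** A subgroup of a free group generated by $n$ elements is free of rank at most $n$.
- **(F2)** If a homomorphism maps a free group of finite rank $a$ onto a free group of rank $b$, then $b\le a$. If $b=a$, it is an isomorphism.
- **(F3)** A free product of injective homomorphisms is injective.

Fix $r\ge1$ and let $D=\{1,\dots,r\}$. A *tree* is $nil$ or $d(a,t_1,\dots,t_r)$, where $a$ is an *element* and the $t_i$ are trees. For $r=1$, the symbol $d$ is the dotted pair and trees are lists.

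An *address* is a member of $D^*$, and the address of the root is $\lambda$. A *shape* is a finite prefix-closed set of addresses. The shape of a tree is the set of addresses of its elements. We write $D_k$ for the set of addresses of length less than $k$. For $r=1$, this is the shape of a list of length $k$.

Addresses also serve as letters. For a set $Y$ of addresses, let $Y/v=\{s\mid vs\in Y\}$. For a word $y$ whose letters are addresses, $v\circ y$ is obtained by prefixing $v$ to each letter. A *$v$-run* of $y$ is obtained by taking a maximal nonempty factor of $y$ all of whose letters have prefix $v$, and removing that prefix from each letter.

## 3 Polymorphic Programs with Append

**Definition 1** A *polymorphic append program* $P$ consists of a finite set $Q$ of predicates, a main predicate $q_1\in Q$, and, for each $q\in Q$, equations

$$q(nil)=\varepsilon,\qquad q(d(W,X_1,\dots,X_r))=\rho(q).$$

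The *rule* $\rho(q)$ is any word over the symbol $W$ and the *calls* $p(X_i)$, where $p\in Q$ and $i\in D$. Juxtaposition means append. The class of these programs is $\mathcal{PA}$, and $\mathcal{PA}_n$ is the subclass with $|Q|\le n$. The size of $P$ is $|P|=|Q|+\sum_q|\rho(q)|$. Two programs are *equivalent* if their main predicates define the same function.

The equations abbreviate two definite clauses for each predicate. With difference lists, these clauses need no background predicate for append. The value on $nil$ is forced by polymorphism, since there is no element to return. For lists we write $X$ for $X_1$.

**Example 1** The rule $\rho(q_1)=q_1(X)\,W$ defines reversal. The rule $\rho(q_1)=q_1(X)\,W\,q_1(X)$ lists the discs moved in the Towers of Hanoi. The function in Section 1 is defined by

$$\rho(q_1)=W\,q_2(X)\,q_1(X),\qquad \rho(q_2)=W\,q_2(X).$$

For $r=2$, the rule $\rho(q_1)=q_1(X_1)\,W\,q_1(X_2)$ defines the inorder traversal.

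**Definition 2** An *example* for $P$ is a pair $(t,q_1(t))$. For a shape $T$, it is *$T$-good* if the elements of $t$ are pairwise distinct and the shape of $t$ contains $T$. It is *$k$-good* if it is $D_k$-good.

Whether an example is $k$-good can be seen from its input, without reference to $P$.

For a finite set $Y$ of addresses, define $q[Y]\in Y^*$ recursively. Let $q[\emptyset]=\varepsilon$. For $Y\neq\emptyset$, obtain $q[Y]$ from $\rho(q)$ by the substitution

$$W\mapsto\pi_Y(\lambda),\qquad p(X_i)\mapsto i\circ p[Y/i].\tag{1}$$

If $T$ is a shape, then $q[T]$ is the value of $q$ on the tree of shape $T$ whose elements are their own addresses. The value on any other tree of that shape is obtained by substituting its elements. Conversely, an example of shape $T$ with distinct elements reveals $q_1[T]$.

We extend $\rho$ and $u\mapsto u[Y]$ to homomorphisms on $Q^*$ and on $F(Q)$. We write $u\equiv u'$ if $u[Y]=u'[Y]$ for all $Y$. Induction on (1) gives

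$$u[Z]=\pi_Z(u[Y])\qquad\text{for }Z\subseteq Y.\tag{2}$$

## 4 Determination by One Good Example

Let $P\in\mathcal{PA}_n$. Let $N_Y$ be the kernel of the homomorphism $F(Q)\to F(Y)$ given by $u\mapsto u[Y]$. By (F1), its image is free of some rank $rk(Y)\le n$.

**Lemma 1** If $Z\subseteq Y$, then $N_Y\subseteq N_Z$ and $rk(Z)\le rk(Y)$. If moreover $rk(Z)=rk(Y)$, then $N_Y=N_Z$.

**Proof** By (2), $N_Y\subseteq N_Z$, and $\pi_Z$ maps the image for $Y$ onto the image for $Z$. Apply (F2). □

**Lemma 2** For $u,u'\in F(Q)$, if $u[D_n]=u'[D_n]$, then $u\equiv u'$.

**Proof** Write $N_k$ for $N_{D_k}$. The ranks $rk(D_0),\dots,rk(D_{n+1})$ are nondecreasing and lie between $0$ and $n$. By Lemma 1, $N_k=N_{k+1}$ for some $k\le n$.

For every $j$, the group $F(D_{j+1})$ is the free product of $F(\{\lambda\})$ and the $r$ groups $i\circ F(D_j)$. By (1), the map $u\mapsto u[D_{j+1}]$ is the composite

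$$F(Q)\xrightarrow{\ \rho\ }F(\{W\})*F(Q)^{*r}\longrightarrow F(\{W\})*(F(Q)/N_j)^{*r}\longrightarrow F(D_{j+1}),$$

where $G^{*r}$ is the free product of $r$ copies of $G$. The last map is injective by (F3). So $N_{j+1}$ is the kernel of the composite of the first two maps, which depends on $j$ only through $N_j$.

It follows that $N_j=N_k$ for all $j\ge k$. Every finite $Y$ lies in some $D_j$ with $j\ge n$, and so $N_n=N_j\subseteq N_Y$. □

The argument follows the pattern of the classical bound for linear recurrences [Mas69], with rank in place of dimension. A related stabilization, for the kernels of the powers of one morphism, is due to Ehrenfeucht and Rozenberg [ER78].

**Theorem 1**

1. If $P\in\mathcal{PA}_n$ and $P'\in\mathcal{PA}_m$ have one $(n+m)$-good example in common, then they are equivalent.
2. For every $n\ge1$, there are two inequivalent programs in $\mathcal{PA}_n$ that agree on all trees whose shape is contained in $D_{2n-1}$.

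**Proof** (1) By (2), the two main predicates have the same value on $D_{n+m}$. Apply Lemma 2 to the disjoint union of the programs.

(2) It suffices to treat lists, since a program may ignore all subtrees but the first. For $n=1$, take the identity and reversal. For $n\ge2$, let both programs have $\rho(q_j)=W\,q_{j+1}(X)$ for $j<n$. Let $\rho(q_n)$ be $q_1(X)\,W$ in $P$ and $q_2(X)\,W$ in $P'$.

Each program places the $k$-th element either before or after all later elements. It is placed after them for $k=n,2n,\dots$ in $P$, and for $k=n,2n-1,3n-2,\dots$ in $P'$. The choices agree for $k\le2n-2$, and the choice for the last element of a list has no effect. So the programs agree up to length $2n-1$. On a list of length $2n$, they output the last two elements in opposite orders. □

The lower bound comes from an extremal word for the theorem of Fine and Wilf [FW65]. It uses only the two operations of [Hir95], adding an element at the front and at the back.

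## 5 Introducing Blocks as Auxiliary Predicates

The values of hidden predicates cannot in general be located in the output. What can be located are its $v$-runs. We show that they are the values of polynomially many products of predicates, and we use these products as invented predicates. They are analogous to the return words of a substitutive sequence [Dur98].

Let $\#$ be a new symbol. For $i\in D$, define an endomorphism $\sigma_i$ of $(Q\cup\{\#\})^*$. It fixes $\#$, and $\sigma_i(q)$ is obtained from $\rho(q)$ by replacing each $p(X_i)$ by $p$ and every other symbol by $\#$. Let $\sigma_\lambda$ be the identity, and let $\sigma_{vi}(z)=\sigma_i(\sigma_v(z))$.

**Definition 3** A *block at $v$* is a maximal nonempty $\#$-free factor of $\sigma_v(q_1)$. For $u\in Q^*$, if $p_1(X_i)\cdots p_k(X_i)$ is a maximal nonempty factor of $\rho(u)$ consisting of calls on $X_i$, then $p_1\cdots p_k$ is an *$i$-child* of $u$.

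The $i$-children of a block at $v$ are blocks at $vi$.

**Lemma 3**

1. The word $q[Y]$ is obtained from $\sigma_v(q)$ by replacing each predicate $p$ by $v\circ p[Y/v]$, and each occurrence of $\#$ by some word in which no letter has prefix $v$.
2. Let $T$ be a shape. Suppose that every predicate has a nonempty value on $T$, and on $T/wj$ for every proper prefix $w$ of $v$ and every $j\in D$. Then the $v$-runs of $q_1[T]$ are, in order, the words $u[T/v]$ for the successive occurrences of blocks $u$ at $v$.

**Proof** Apply (1) repeatedly along $v$. An occurrence of $\#$ is created at a proper prefix $w$ of $v$. It stands either for $\pi_Y(w)$, or for $wj\circ p[Y/wj]$ where $wj$ is not a prefix of $v$. This proves part 1. Under the hypothesis of part 2, each such $w$ lies in $T$, and all the substituted words are nonempty. Part 2 follows. □

A program is *trim* if every predicate is reachable from $q_1$ by calls and none is equivalent to $\varepsilon$. Unless $q_1\equiv\varepsilon$, a program can be made trim by deleting predicates and the calls to them. In the rest of this section, $P$ is trim and has $n$ predicates. Then no $\sigma_i$ erases a symbol, and $q[D_n]\ne\varepsilon$ for every $q$ by Lemma 2.

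A predicate $q$ is *silent along $v$* if $\sigma_v(q)$ contains no $\#$. The symbol $\#$ is never silent.

**Lemma 4** A predicate is silent along at most $n$ addresses, all of length less than $n$.

**Proof** Fix a letter $s$ of $q[D_n]$. If $q$ is silent along $v$, then $v$ is a prefix of $s$ by Lemma 3(1). □

If $x\in Q\cup\{\#\}$ is not silent along $v$, let $L_v(x)$ be the part of $\sigma_v(x)$ before its first $\#$, and $R_v(x)$ the part after its last $\#$.

**Lemma 5** Over all addresses, there are at most $\kappa(P)=(n^2+1)^2+n|P|$ distinct blocks.

**Proof** We first show that $R_v(x)$ takes at most $n^2+1$ values. For $x=\#$, the value is $\varepsilon$. Otherwise $v=iv'$ for some $i\in D$. Let $y$ be the last symbol of $\sigma_i(x)$. If $y$ is not silent along $v'$, then $R_v(x)=R_{v'}(y)$, and we pass to the shorter address. If $y$ is silent along $v'$, then $\rho(x)$ ends in $y(X_i)$. Thus $x$ determines $i$ and $y$, and Lemma 4 leaves at most $n$ choices for $v'$. This case gives at most $n^2$ values. The same bound holds for $L_v(x)$ by symmetry.

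Now consider any maximal nonempty $\#$-free factor $u$ of any $\sigma_v(x)$ with $x\in Q$. If $u=\sigma_v(x)$, there are at most $n^2$ possibilities by Lemma 4. If $u$ is a proper prefix or suffix, it is a product of an $R$-value and an $L$-value, one of them empty. There are at most $(n^2+1)^2$ such products.

Otherwise $u$ lies between two occurrences of $\#$. Write $v=iv'$ and $\sigma_i(x)=y_1\cdots y_k$. Let the two occurrences lie in $\sigma_{v'}(y_j)$ and $\sigma_{v'}(y_l)$, where $j\le l$.

1. If $l=j$, we pass to $y_j$ and the shorter address $v'$.
2. If $l=j+1$, then $u=R_{v'}(y_j)L_{v'}(y_l)$, which has been counted.
3. If $l>j+1$, then $y_{j+1}$ is silent along $v'$. Position $j+1$ of $\rho(x)$ determines $i$ and $y_{j+1}$, and leaves at most $n$ choices for $v'$. Since $x$, $j$ and $v$ determine $u$, there are at most $n\sum_q|\rho(q)|$ possibilities.

The sum of these bounds is $\kappa(P)$. □

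**Definition 4** Let $B$ be a set of pairwise inequivalent blocks containing $q_1$, such that every child of a member of $B$ is equivalent to a member of $B$. The *block program* on $B$ has a predicate $\langle u\rangle$ for each $u\in B$, and main predicate $\langle q_1\rangle$. The rule of $\langle u\rangle$ is obtained from $\rho(u)$ by replacing the calls that form each $i$-child by the single call $\langle u'\rangle(X_i)$, where $u'\in B$ is equivalent to that child.

**Lemma 6** A block program is equivalent to $P$ and has at most $\kappa(P)$ predicates.

**Proof** By (1) and induction on the size of the shape $T$, we have $\langle u\rangle[T]=u[T]$ for all $u\in B$. The bound is Lemma 5. □

A block may first occur at a depth quadratic in $n$, when two adjacent predicates run through cycles of coprime lengths. So an example of linear length need not display every block. The next lemma shows that the missing ones are obtained from the others by cancellation. Call a block *early* if it occurs at an address of length less than $3n$.

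**Lemma 7** Every block lies in the subgroup of $F(Q)$ generated by the early blocks. It is also a concatenation of at most two factors of early blocks.

**Proof** Put $z_v=\#\sigma_v(q_1)\#$. Let $\Gamma_k$ be the bipartite graph on a left and a right copy of $Q\cup\{\#\}$ whose edges are $(\#,\#)$ and all $(x,y)$ such that $xy$ is a factor of some $z_v$ with $|v|\le k$.

Every predicate occurs in some $z_v$ with $|v|<n$. Hence $\Gamma_n$ has no isolated vertex, and every two-letter factor of every $\sigma_i(q)$ is an edge of $\Gamma_n$. The edges $(\#,\#)$, $(\#,q_1)$ and $(q_1,\#)$ connect four of the $2n+2$ vertices. So $\Gamma_n$ has at most $n$ components. Consequently, for some $t$ with $n\le t\le2n-1$, the graphs $\Gamma_t$ and $\Gamma_{t+1}$ have the same components.

Let $\varphi_i$ send a left vertex $x$ to the last symbol of $\sigma_i(x)$, and a right vertex $y$ to the first symbol of $\sigma_i(y)$. It maps edges of $\Gamma_k$ to edges of $\Gamma_{k+1}$. For $k\ge n$, every edge of $\Gamma_{k+1}$ is an edge of $\Gamma_k$ or the image of one under some $\varphi_i$. If two vertices are connected in $\Gamma_t$, then their images are connected in $\Gamma_{t+1}$, and hence in $\Gamma_t$. By induction on $k$, the ends of every edge of every $\Gamma_k$ are connected in $\Gamma_t$.

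Let $u$ be a block at $v$ that is not early. Write $v=v'w$ with $|w|=n$. Then $z_v=\sigma_w(z_{v'})$, and nothing is silent along $w$ by Lemma 4. The block $u$ cannot lie between two occurrences of $\#$ inside a single $\sigma_w(q)$, because $q$ occurs at an address of length less than $n$, which would make $u$ early. Therefore $u=R_w(x)L_w(y)$ for some factor $xy$ of $z_{v'}$.

For an edge $e=(x',y')$ of $\Gamma_t$, put $b_e=R_w(x')L_w(y')$. Since $t+n<3n$, this word is empty or an early block. Take a path $e_1,\dots,e_{2k+1}$ in $\Gamma_t$ from the left vertex $x$ to the right vertex $y$. The inner factors cancel in the alternating product, so

$$u=b_{e_1}b_{e_2}^{-1}b_{e_3}\cdots b_{e_{2k}}^{-1}b_{e_{2k+1}}.$$

Also, $u$ is a prefix of $b_{e_1}$ followed by a suffix of $b_{e_{2k+1}}$. □

## 6 Theory-Generating Abduction for $\mathcal{PA}$

The algorithm names each block by its value on $D_m$, for some $m\ge n$. To write down the rule of the block, it needs the value on $D_{m+1}$. The following lemma provides this step. It combines the saturation method of Benois [Ben69] with the usual matrix encoding of words, which keeps intermediate results small.

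**Lemma 8** Suppose we are given finite alphabets $C\subseteq A$, a finite set $G\subseteq A^*$, a word $\gamma\in C^*$, and a number $\ell$ in unary. Let $H\le F(A)$ be generated by $G$. Suppose that $\pi_C$ is injective on $H$, and that $\pi_C(g)=\gamma$ for some $g\in H\cap A^*$ with $|g|\le\ell$. Then $g$ can be computed in polynomial time.

**Proof** Let $A=\{a_1,\dots,a_k\}$, and define $\mu:F(A)\to SL_2(\mathbb Z)$ by

$$\mu(a_j)=M_1^{\,j}M_2,\qquad M_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad M_2=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

In a nonempty product of $M_1$'s and $M_2$'s, the first factor is $M_1$ exactly when the first row is entrywise at least the second. So $g$ can be decoded from $\mu(g)$, factor by factor. The entries of $\mu(g)$ lie between $0$ and $2^{(k+1)\ell}$. It therefore suffices to compute all matrices modulo $2^{(k+1)\ell+1}$.

Form a graph with a base vertex $o$ and, for each word of $G$, a closed path at $o$ spelling that word. Add the reverse of every edge, with the inverse label. The closed paths at $o$ represent exactly the elements of $H$.

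Call a path *null* if $\pi_C$ maps its label to the identity. The pairs of vertices joined by a null path form the least reflexive and transitive relation with the following properties:

- It contains the ends of every edge labelled in $(A\setminus C)^{\pm1}$.
- If it contains $(x',y')$, and there are edges $x\to x'$ and $y'\to y$ with mutually inverse labels, then it contains $(x,y)$.

Compute this relation by saturation. When a pair is first added, store the matrix of the path that witnesses it. This takes at most two matrix multiplications.

Let $\gamma=c_1\cdots c_h$. For $j=0,\dots,h$, compute the vertices reachable from $o$ by edges labelled $c_1,\dots,c_j$, with null paths before, between and after them. Again keep one matrix for each vertex. Every path whose projected label freely reduces to $\gamma$ has this form, so $o$ is reached when $j=h$. The path found represents an element of $H$ with projection $\gamma$. By injectivity, this element is $g$. □

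For a word $g$ over addresses, let $split(g)$ be the rule obtained by replacing each letter $\lambda$ by $W$ and, for $i\in D$, each $i$-run $\gamma$ by the call $\langle\gamma\rangle(X_i)$. The *empty program* has the single rule $\rho(q_1)=\varepsilon$.

```
Algorithm ABDUCE
input   one example with distinct elements, of shape T
output  a program in PA
m := the largest number such that D_{4m} ⊆ T;
y := q_1[D_{4m}];                  /* projection of the given output */
if y is empty then output the empty program and stop;
G := the projections on D_{m+1} of all v-runs of y with |v| < 3m;
γ_1 := the projection of y on D_m;   Names := {γ_1};
while some γ in Names has no rule do
    g := the element of the group generated by G
         whose projection on D_m is γ;   /* Lemma 8, with ℓ = 2|y| */
    let split(g) be the rule of <γ>;
    add the i-runs of g to Names, for all i in D;
end while
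output these rules, with main predicate <γ_1>
```

Figure 1: Algorithm *ABDUCE*

**Theorem 2** Let $P\in\mathcal{PA}_n$. From any one $4n$-good example for $P$, the algorithm *ABDUCE* constructs an equivalent program with at most $(n^2+1)^2+n|P|$ predicates. It is not given $n$, and it runs in time polynomial in the size of the example.

**Proof** We have $m\ge n$. If $y=\varepsilon$, then $q_1\equiv\varepsilon$ by Lemma 2. Otherwise we may assume that $P$ is trim.

For $|v|<3m$, we have $D_{4m}/v\supseteq D_{m+1}$. By Lemma 3(2), $G$ consists of the words $u[D_{m+1}]$ for the blocks $u$ at these addresses. These include all early blocks. The group $H$ generated by $G$ lies in the image of $F(Q)$, so $\pi_{D_m}$ is injective on $H$ by Lemma 2.

We claim that every name has the form $u[D_m]$ for a block $u$. This holds for $\gamma_1=q_1[D_m]$. Suppose that $\gamma=u[D_m]$ is being processed. By Lemma 7, $u[D_{m+1}]$ belongs to $H$ and has length at most $2|y|$. So Lemma 8, applied to the letters occurring in $G$, returns $g=u[D_{m+1}]$. Every predicate has a nonempty value on $D_m$. Hence $split(g)$ is $\rho(u)$ with each $i$-child $u'$ replaced by $\langle u'[D_m]\rangle(X_i)$. Children of blocks are blocks, which proves the claim.

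By Lemma 2, two blocks have the same name exactly when they are equivalent. The output is therefore a block program, up to renaming, and Lemma 6 applies.

It remains to bound the time. Only prefixes $v$ of letters of $y$ have runs, so $G$ is computed in polynomial time. Each predicate $q$ occurs at an address of length less than $n$, where every symbol of $\rho(q)$ contributes a letter to $y$. Hence $|\rho(q)|\le|y|$, and $\kappa(P)$ is polynomial in $m$ and $|y|$. The loop is executed at most $\kappa(P)$ times, each time in polynomial time. □

**Example 2** Take the two-predicate program of Example 1 and a list of length $8$, so that $m=2$. Write $1,2,3$ for the first three addresses. The name $122$ extends to $123233$, which yields the name $12122$. This extends to $123123233$, which yields the new name $12$. The result is

$$\begin{aligned}
\langle122\rangle(d(W,X))&=W\,\langle12122\rangle(X),\\
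\langle12122\rangle(d(W,X))&=W\,\langle12\rangle(X)\,W\,\langle12122\rangle(X),\\
\langle12\rangle(d(W,X))&=W\,\langle12\rangle(X).
\end{aligned}$$

The two invented predicates are the blocks $q_2q_1$ and $q_2$.

Hirata works over a fixed set of constants and combines examples by least general generalization [Plo70]. The same device applies here.

**Corollary 1** Let $P\in\mathcal{PA}_n$ be a list program. It can be constructed, up to equivalence, in polynomial time from any set of examples whose inputs have a common length at least $4n$, provided that every two positions carry different elements in at least one input. In particular, $\lceil\log_24n\rceil$ suitable examples over two constants suffice.

**Proof** Form tuples position by position, in the inputs and in the outputs. The result is a $4n$-good example whose elements are tuples. For the last claim, let the tuples be distinct binary strings. □

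The case $r=2$ also covers some list programs with nested outputs.

**Corollary 2** Consider list programs with at most $n$ predicates, each empty on $nil$, whose rules are concatenations of terms $[[W]]$, $p(X)$ and $map(d(W,\cdot),p(X))$. One example on a list of $2n$ distinct elements determines such a program within this class, up to equivalence. One example with at least $4n$ distinct elements suffices to construct an equivalent program in polynomial time.

**Proof** Translate the three kinds of terms into $W$, $p(X_1)$ and $p(X_2)$. Let the address $v_1\cdots v_{k-1}\in\{1,2\}^*$ stand for the sublist at the positions $\{j\mid v_j=2\}\cup\{k\}$. This is a bijection between $D_h$ and the nonempty sublists of a list of $h$ distinct elements. By (1), it turns the value of $q$ on that list into $q[D_h]$. Apply Theorems 1 and 2, noting that *ABDUCE* needs only $m$ and $y$. □

Such programs enumerate, for instance, the nonempty prefixes, the pairs, and the nonempty sublists of a list.

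## 7 Selecting Good Examples for Trees

For $r\ge2$, a $4n$-good input has exponentially many nodes. We first show that polynomially many suffice if they may depend on the program. As is required of good examples in [FKW93], additional data must do no harm. The algorithm in Figure 2 applies Gold's method [Gol78] to runs. An *item at $v$* is an occurrence of a $v$-run in $q_1[T]$. Items at $v$ and $v'$ *agree* if their projections on $T/v\cap T/v'$ are equal.

```
Algorithm ABDUCE_TREE
input   one example with distinct elements, of shape T
if q_1[T] is empty then output the empty program and stop;
make the item at λ the first representative;
for each representative g (at v, say), in order of creation, do
    for each i-run of g (i in D), from left to right, do
        if this item at vi agrees with no representative
            then make it a representative;
        replace it by a call on X_i of the first representative
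            with which it agrees;
    end for
    replace each λ by W, and take the result as the rule of g;
end for
output these rules, with the first representative as main predicate
```

Figure 2: Algorithm *ABDUCE_TREE*

**Theorem 3** For every $P\in\mathcal{PA}$, there is a shape $T_P$, of size polynomial in $|P|$ and $r$, with the following property. From any one $T_P$-good example for $P$, the algorithm *ABDUCE_TREE* constructs an equivalent program in time polynomial in the size of the example.

**Proof** If $q_1\equiv\varepsilon$, take $T_P=\emptyset$. Otherwise assume that $P$ is trim with $n$ predicates, and put $\kappa=\kappa(P)$.

Consider an ideal execution in which the items are occurrences of blocks and agreement is $\equiv$. It depends only on $P$, creates at most $\kappa$ representatives, and outputs a block program. The addresses of its representatives form a prefix-closed set $V$. All items it examines are at addresses in $V'=V\cup VD$.

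For each predicate $q$, choose a letter of $q[D_n]$. For each pair of inequivalent blocks, choose at most two letters of $D_n$ on which the projections of their values differ. This is possible by Lemma 2. Let $S$ be the prefix closure of the chosen addresses, and put $T_P=\{vs\mid v\in V',\ s\in S\}$. This is a shape with at most $(r+1)\kappa\cdot n(n+\kappa^2)$ addresses.

Let $T\supseteq T_P$ and $v\in V'$. Every proper prefix of $v$ lies in $V$, so Lemma 3(2) applies. The items at $v$ are thus the words $u[T/v]$ for the occurrences of blocks $u$ at $v$. Equivalent blocks give agreeing items by (2). Inequivalent blocks do not, since $S\subseteq T/v\cap T/v'$ for $v,v'\in V'$. The actual execution therefore follows the ideal one, and Lemma 6 gives correctness.

The number of items is at most the number of pairs consisting of an output position and a prefix of its letter. So the time is polynomial. □

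We now let the learner choose the examples, in Angluin's model [Ang87]. A *value query* presents a tree and receives its output. An *equivalence query* presents a program. It is either accepted, or answered by a tree on which that program is wrong.

The learner keeps a finite set $S\ni\lambda$ of addresses, closed under factors. Put

$$S^+=\{\lambda\}\cup DS,\qquad T(v)=\{ws\mid w\text{ is a prefix of }v,\ s\in S^+\}.$$

The set $S^+$ contains $S$ and is closed under factors. Hence $T(v)$ is a shape and $T(v)/v=S^+$. An *item at $v$* now means an occurrence of a $v$-run in $q_1[T(v)]$, a word obtained by one value query. The *name* of an item is its projection on $S$.

Every $i$-run $\gamma$ of an item at $v$ is the name of an item at $vi$. Indeed, $\gamma$ is a $vi$-run of $q_1[T(v)]$, we have $T(v)/vi=S$, and passing from $T(v)$ to $T(vi)$ adds only letters with prefix $vi$.

While $S$ is small, some predicates may vanish on it. Blocks then merge, and Lemma 5 no longer bounds the number of names. The algorithm in Figure 3 uses an excess of names to uncover a vanishing predicate. Counterexamples are treated in the manner of Maler and Pnueli [MP95].

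```
Algorithm ABDUCE_QUERY
S := {λ};
for k = 1, 2, ... do
    if q_1[S] is empty then let P' be the empty program
    else build P' afresh as follows:
        let the item at λ represent the main name q_1[S];
        for each name γ, represented by an item g at v, do
            let split(g) be the rule of <γ>;
            represent each i-run of g that is a new name by an item at vi;
        stop as soon as k+1 names have representatives;
    if there are k+1 names then                          /* overflow */
        choose Z ⊆ S with |Z| ≤ (k+1)^2 on which the projections
            of the names are nonempty and pairwise distinct;
        for each representative (at v, say), add to S all factors of
            the addresses vz (z in Z) and of the at most two letters
            adjacent to its occurrence in q_1[T(v)];
    else ask an equivalence query for P';
        if it is accepted then output P' and stop;
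        add to S all factors of the addresses of the counterexample;
end for
```

Figure 3: Algorithm *ABDUCE_QUERY*

**Lemma 9** Let $P\in\mathcal{PA}_n$ be the target, and put $\kappa=(n^2+1)^2+n|P|$. Every counterexample increases $rk(S)$. So does every overflow in a round $k\ge\kappa$.

**Proof** Let $S$ and $S'$ be the sets before and after the round, and suppose that $rk(S')=rk(S)$. By Lemma 1 and (2),

$$u[S]=u'[S]\quad\text{implies}\quad u[Y]=u'[Y]\ \text{ for all }Y\subseteq S'.\tag{3}$$

Call a predicate $q$ *invisible* if $q[S]=\varepsilon$. By (3), it vanishes on every subset of $S'$. Note also that $Y\subseteq S'$ implies $Y/i\subseteq S'$.

*Counterexample.* Its shape is a subset of $S'$ on which $P$ and $P'$ differ. If $q_1$ is invisible, both programs vanish there, which is a contradiction. Otherwise, by Lemma 3(1), the representative of each name $\gamma$ equals $u_\gamma[S^+]$ for some $u_\gamma\in Q^*$, and $u_\gamma[S]=\gamma$. For the main name we take $u_\gamma=q_1$.

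Delete the calls to invisible predicates from $\rho(u_\gamma)$, and group the remaining calls into maximal factors on the same subtree. The rule of $\langle\gamma\rangle$ is obtained by replacing each such factor, with predicate word $u'$, by a call of $\langle\gamma'\rangle$, where $\gamma'=u'[S]$. By (3), $u'$ and $u_{\gamma'}$ agree on all subsets of $S'$. Induction on (1) now gives $\langle\gamma\rangle[Y]=u_\gamma[Y]$ for all names $\gamma$ and all $Y\subseteq S'$. This again contradicts the counterexample.

*Overflow.* Here $q_1$ is visible. Let $P_0$ be obtained from $P$ by deleting the invisible predicates, the calls to them, and then the unreachable predicates. By induction on (1), every value in $P_0$ is a subsequence of the corresponding value in $P$, and the two are equal on subsets of $S'$. In particular, every predicate of $P_0$ has a nonempty value on $S$, so $P_0$ is trim.

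Let $g$ be a representative at $v$. Passing from $P$ to $P_0$ deletes some letters from $q_1[T(v)]$. It deletes no occurrence of a letter in $S'$, since the projections on $S'$ are equal. So the letters adjacent to $g$ survive. So do all its letters in $vZ$, of which there is at least one. What remains of $g$ is therefore a $v$-run $g_0$ of the value in $P_0$, and $\pi_Z(g_0)=\pi_Z(g)$.

We have $S\subseteq T(v)$, and $S\subseteq T(v)/wj$ for every prefix $w$ of $v$ and every $j\in D$. By Lemma 3(2), applied to $P_0$, it follows that $\pi_Z(g)$ is the value on $Z$ of a block of $P_0$. The $k+1$ representatives have distinct projections on $Z$. So $P_0$ has at least $k+1>\kappa\ge\kappa(P_0)$ blocks, contrary to Lemma 5. □

**Theorem 4** For every target $P\in\mathcal{PA}_n$, the algorithm *ABDUCE_QUERY* outputs an equivalent program after at most $n+1$ equivalence queries. The number of value queries and the sizes of their input trees are polynomial in $|P|$, $r$ and the size of the largest counterexample. The running time is polynomial in these quantities and the length of the longest answer. Neither $n$ nor $|P|$ is given to the algorithm.

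**Proof** The rank $rk(S)$ never decreases and is at most $n$. By Lemma 9, there are at most $n$ counterexamples and at most $\kappa+n$ rounds. The algorithm stops only when its program is accepted.

Taking $n=|Q|$, the number of rounds is polynomial in $|P|$. Round $k$ needs at most $k+1$ value queries, each for a shape $T(v)$ with $|v|\le k$. The set $Z$ is found by choosing one letter for each name and at most two for each pair of names.

An overflow adds the factors of at most $(k+1)((k+1)^2+2)$ addresses. Each is longer than the longest address of $S$ by at most $k+1$. A counterexample adds only the factors of its own addresses. So the lengths of the addresses in $S$, and their number, stay polynomially bounded. All other steps take time polynomial in $S$ and the answers. □

## 8 Conclusion

For polymorphic append programs with $n$ predicates, one fact is enough to generate the theory. A list of $2n$ distinct elements determines the program, and this length is optimal. At length $4n$, an equivalent program and its auxiliary predicates can be computed in polynomial time. The method extends to trees, where small good examples exist and a learner can choose its own examples by queries.

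Several questions remain. We do not know whether polynomial-time construction is possible already at length $2n$, and we have not addressed minimizing the number of invented predicates. The proofs rest on the projection property (2), which fails in general when unit clauses may return constants. With such clauses, comparing two programs includes the sequence equivalence problem for HD0L systems, and our results do not apply. It would be of interest to know which uses of constants, tests and accumulators still permit abduction from one example.

## References

[Ang87] Angluin, D.: *Learning regular sets from queries and counterexamples*, Information and Computation **75**, 87–106, 1987.

[Ben69] Benois, M.: *Parties rationnelles du groupe libre*, Comptes Rendus de l'Académie des Sciences de Paris, Série A **269**, 1188–1190, 1969.

[Boj14] Bojańczyk, M.: *Transducers with origin information*, Proceedings of ICALP, 2014; arXiv:1309.6124.

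[Dur98] Durand, F.: *A characterization of substitutive sequences using return words*, Discrete Mathematics **179**, 89–101, 1998.

[ER78] Ehrenfeucht, A. and Rozenberg, G.: *Simplifications of homomorphisms*, Information and Control **38**, 298–309, 1978.

[FKW93] Freivalds, R., Kinber, E. B. and Wiehagen, R.: *On the power of inductive inference from good examples*, Theoretical Computer Science **110**, 131–144, 1993.

[FW65] Fine, N. J. and Wilf, H. S.: *Uniqueness theorems for periodic functions*, Proceedings of the American Mathematical Society **16**, 109–114, 1965.

[Gol78] Gold, E. M.: *Complexity of automaton identification from given data*, Information and Control **37**, 302–320, 1978.

[Hir95] Hirata, K.: *Theory-generating abduction from finite good examples*, RIFIS Technical Report 109, Kyushu University, 1995.

[LGD+25] Lewis, O., Ghani, N., Dudzik, A., Perivolaropoulos, C., Pascanu, R. and Veličković, P.: *Filter equivariant functions: a symmetric account of length-general extrapolation on lists*, arXiv:2507.08796, 2025.

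[Lin91] Ling, C. X.: *Inductive learning from good examples*, Proceedings of IJCAI, 751–756, 1991.

[LLN+14] Laurence, G., Lemay, A., Niehren, J., Staworko, S. and Tommasi, M.: *Learning sequential tree-to-word transducers*, Proceedings of LATA, Lecture Notes in Computer Science **8370**, 490–502, 2014.

[LMN10] Lemay, A., Maneth, S. and Niehren, J.: *A learning algorithm for top-down XML transformations*, Proceedings of PODS, 2010.

[LS77] Lyndon, R. C. and Schupp, P. E.: *Combinatorial group theory*, Springer-Verlag, 1977.

[Mas69] Massey, J. L.: *Shift-register synthesis and BCH decoding*, IEEE Transactions on Information Theory **15**, 122–127, 1969.

[MHK17] Mayer, M., Hamza, J. and Kunčak, V.: *Proactive synthesis of recursive tree-to-string functions from examples*, Proceedings of ECOOP, 2017; arXiv:1701.04288.

[MJH24] Mulleners, N., Jeuring, J. and Heeren, B.: *Example-based reasoning about the realizability of polymorphic programs*, Proceedings of the ACM on Programming Languages **8** (ICFP), Article 247, 2024.

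[MLT15] Muggleton, S. H., Lin, D. and Tamaddoni-Nezhad, A.: *Meta-interpretive learning of higher-order dyadic datalog: predicate invention revisited*, Machine Learning **100**, 49–73, 2015.

[MP95] Maler, O. and Pnueli, A.: *On the learnability of infinitary regular sets*, Information and Computation **118**, 316–326, 1995.

[Plo70] Plotkin, G. D.: *A note on inductive generalization*, Machine Intelligence **5**, 153–163, 1970.

[SS75] Siklóssy, L. and Sykes, D. A.: *Automatic program synthesis from example problems*, Proceedings of IJCAI, 1975.

[SSG75] Shaw, D. E., Swartout, W. R. and Green, C. C.: *Inferring LISP programs from examples*, Proceedings of IJCAI, 1975.

[Sum77] Summers, P. D.: *A methodology for LISP program construction from examples*, Journal of the ACM **24**, 161–175, 1977.
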